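# One Round of Delay Defeats Mirror Descent, but Not Dual Averaging, on Relatively Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Huang and Liu (WWW 2024) study online convex optimization with unknown delays. They obtain comparable regret bounds whether mirror descent re-evaluates a late gradient at the current decision or uses its stale value. Curvature is measured relative to a regularizer $\psi$, but gradients are still bounded in a norm. We determine how far these results extend when the losses are only $L$-Lipschitz relative to $\psi$, a condition that suffices without delays.

Re-evaluated gradients keep their guarantees, while stale ones lose them entirely. For every horizon $T$ we construct an instance with constant $L$, constant Bregman diameter and one round of staleness on which the regret is at least $T/40$. Every loss equals $\psi$ itself, and the same instance defeats all non-increasing learning rates up to $1/4$, as well as the rate $1/t$ prescribed for strong convexity.

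The failure lies in the update rule. With the same feedback, no norm and no time stamps, dual averaging has regret at most $LR\sqrt{4D_T-2T}$, where $D_T$ is the total delay and $R^2$ bounds the initial divergence. The constant cannot be improved. We also obtain $O(LR\sqrt{D_T})$ without knowing $D_T$, and logarithmic regret under relative strong convexity.

## 1 Introduction

In online ranking, resource allocation and distributed training, a decision is often made before the outcome of the previous one is known. Online convex optimization (OCO) with delays models this situation. In round $t$ an agent chooses $x_t$ in a convex set $\mathcal X$ and pays $f_t(x_t)$. Its feedback becomes usable in round $t+d_t$. Performance is measured by
$$\operatorname{Reg}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^*),$$
where $x^*$ minimizes the total loss. The delays are unknown, and feedback carries no time stamp identifying its round.

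Wu, Huang and Liu [17] give algorithms for several types of feedback. Delayed Mirror Descent (DMD) receives the function $\nabla f_k$ and evaluates it at the current decision. Simplified Delayed Mirror Descent (SDMD) receives only the vector $\nabla f_k(x_k)$. Suppose that $\psi$ is $\sigma$-strongly convex in some norm, and that gradients have dual norm at most $G_\star$. Apart from terms due to inexact updates, both algorithms then have regret
$$O\big(RG_\star\sqrt{D_T/\sigma}\big)\qquad\text{and}\qquad O\big(dG_\star^2\ln T/(\sigma\gamma)\big)\tag{1}$$
for convex and for $\gamma$-relatively strongly convex losses, respectively. Here $d$ is the largest delay.

Without delays the norm is unnecessary. Zhou et al. [18] replace $G_\star/\sqrt\sigma$ by the relative Lipschitz constant $L$, which is never larger and can be arbitrarily smaller. The paper [17] adopts relative strong convexity and compares its results with [18], so it is natural to ask whether (1) can be improved in the same way.

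There are two obstacles. First, a relatively Lipschitz gradient is controlled only at the point where it was computed. Second, Bregman divergences have no triangle inequality with which to carry that control to a later point.

Our contributions are as follows.

- **Re-evaluated gradients.** For DMD, both bounds in (1) hold with $L$ in place of $G_\star/\sqrt\sigma$ (Theorem 1). This is a short adaptation of the usual analysis.
- **A linear lower bound for stale gradients.** For SDMD, neither improvement is possible. It can have regret $T/40$ with $d=2$, $L=3$, $\gamma=1$ and $R^2=10$ (Theorem 2). At $d=2$, the first bound in (1) is tight up to a factor $\sqrt{\ln T}$ until it reaches order $LRT$ (Corollary 1).
- **Optimal regret from stale gradients.** Dual averaging attains both improved bounds with the feedback of SDMD (Theorems 3–5). The proof replaces the triangle inequality by a bound on how fast the square root of a potential can fall.

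**Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Sections 4, 5 and 6 treat DMD, SDMD and dual averaging. Section 7 concludes. All lemmas are proved in the appendix.

## 2 Related Work

### 2.1 The Standard OCO

Lu [8] and Teboulle [14] introduced relative continuity conditions for non-smooth optimization. We use the norm-free definition of Zhou et al. [18], who prove regret bounds of order $LR\sqrt T$ and $(L^2/\gamma)\ln T$ without delays.

Mirror descent and dual averaging [9] are known to behave differently in another situation. Orabona and Pál [10] show that mirror descent can have linear regret when the learning rate varies and the Bregman diameter is unbounded, and Fang et al. [4] repair this by stabilization. Our example has bounded diameter and applies to constant rates. Its failure is caused by the delay.

### 2.2 The Delayed OCO

Weinberger and Ordentlich [16] and Joulani et al. [6] handle delays by running several copies of an undelayed algorithm. These reductions also apply to relatively Lipschitz losses. However, they must know which round each gradient belongs to, and their bounds depend on the peak number of missing gradients.

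Quanrud and Khashabi [12] obtain regret $O(\sqrt{D_T})$ without time stamps. Wan et al. [15] obtain $O(d\ln T)$ for strongly convex losses, and Wu et al. [17] treat general norms and relative strong convexity. In Euclidean space, Qiu et al. [11] improve the logarithmic bound to
$$O\big(\ln T+\min\{m_{\max}\ln T,\sqrt{D_T-T}\}\big),$$
where $m_{\max}$ is the peak number of missing gradients. Ryabchenko et al. [13] recover the convex and strongly convex rates through a general reduction. Delayed dual averaging and its relatives are analyzed in [2, 5, 7]. These analyses control the effect of a stale gradient through a norm.

The basic updates in Section 6 are known. They are delayed dual averaging and the Bregman version of the update in [11]. To our knowledge, their norm-free analysis, the acceptance test in Algorithm 2 and the example in Section 5 are new.

## 3 Formal Notations

The set $\mathcal X$ is compact and convex. The regularizer $\psi$ and the losses are convex and differentiable on a neighborhood of $\mathcal X$. We write
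$$B(u;x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle,\qquad g_k=\nabla f_k(x_k).$$

The feedback of round $k$ arrives at the end of round $r_k=k+d_k-1$, so $d_k=1$ means no delay. Let $\mathcal F_t=\{k:r_k=t\}$, $d=\max_k d_k$ and $D_T=\sum_k d_k$. We may assume $r_k\le T$, since truncating later arrivals changes no decision.

The number of gradients missing in round $t$ is $m_t=|\{k:k<t\le r_k\}|$. The agent can compute it without time stamps, and $m_{\max}:=\max_t m_t\le d-1$. The set of overlapping pairs of rounds is $\mathcal P=\{(j,k):j<k\le r_j\}$. Counting it in two ways gives
$$|\mathcal P|=\sum_{t=1}^T m_t=D_T-T.\tag{2}$$

Order simultaneous arrivals as the algorithm processes them, or arbitrarily if it processes them together. Let $N_k$ be the set of rounds whose feedback arrives after $x_k$ is chosen and before the feedback of $k$. If $j\in N_k$, then $j$ and $k$ overlap and $k\notin N_j$. Thus the sets $N_k$ account for each overlapping pair at most once.

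**Definition 1** ([18]). A function $f$ is *$L$-Lipschitz relative to $\psi$* if
$$\langle\nabla f(x),x-u\rangle\le L\sqrt{2B(u;x)}\qquad\text{for all }x,u\in\mathcal X.$$

**Definition 2.** A function $f$ is *$\gamma$-strongly convex relative to $\psi$* if
$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\gamma B(u;x)\qquad\text{for all }x,u\in\mathcal X.$$

**Assumption 1.** Every loss is $L$-Lipschitz relative to $\psi$.

**Assumption 2.** $B(u;x_1)\le R^2$ for all $u\in\mathcal X$.

**Example 1.** Suppose that $\psi$ is $\sigma$-strongly convex in a norm and $\|\nabla f_t\|_\star\le G_\star$, as in [17]. Then Assumption 1 holds with $L=G_\star/\sqrt\sigma$.

**Example 2** (following [8]). For $\psi=\frac12\|x\|_2^2+\frac14\|x\|_2^4$ we have $2B(u;x)\ge(1+\|x\|_2^2)\|u-x\|_2^2$. Losses with $\|\nabla f_t(x)\|_2\le L\sqrt{1+\|x\|_2^2}$ therefore satisfy Assumption 1, however large $\mathcal X$ is.

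A *mirror step* from $x$, with vector $g$ and rate $\eta$, moves to a minimizer of $\eta\langle g,u\rangle+B(u;x)$ over $u\in\mathcal X$. All minimizations in this paper are exact. Exact solutions meet every error tolerance in [17], so our lower bound applies to the algorithms as stated there.

## 4 Delayed Mirror Descent

There are two versions of DMD in [17].

- **DMD-GC**, for general convexity, takes one mirror step for each $k\in\mathcal F_t$. It uses a fixed rate $\eta$ and evaluates $\nabla f_k$ at the current point.
- **DMD-RSC**, for relative strong convexity, takes a single step whenever $\mathcal F_t\ne\emptyset$. It uses the vector $\sum_{k\in\mathcal F_t}\nabla f_k(x_t)$ and the rate $\eta_t=1/(\gamma\sum_{j\le t}|\mathcal F_j|)$.

**Theorem 1.** *Under Assumption 1, DMD-GC satisfies*
$$\operatorname{Reg}_T\le B(x^*;x_1)/\eta+2\eta L^2D_T.$$
*If the losses are also $\gamma$-strongly convex relative to $\psi$, then DMD-RSC satisfies*
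$$\operatorname{Reg}_T\le \frac{5dL^2}{2\gamma}(1+\ln T).$$

*Proof.* We use the following standard estimates.

**Lemma 1.** *Suppose $\langle g,x-u\rangle\le M\sqrt{2B(u;x)}$ for all $u\in\mathcal X$. Let $x^+$ be the mirror step from $x$ with vector $g$ and rate $\eta$. Then $\sqrt{2B(x^+;x)}\le2\eta M$, and*
$$\langle g,x-u\rangle\le\frac{B(u;x)-B(u;x^+)}{\eta}+\frac{\eta M^2}{2}.$$

By convexity and Assumption 1, every loss satisfies $f_k(x)-f_k(x^+)\le 2\eta ML$ along such a step.

Let $\tilde x_k$ be the point at which $\nabla f_k$ is evaluated. As in [17], split the regret into a normal term $\sum_k[f_k(\tilde x_k)-f_k(x^*)]$ and a delayed term $\sum_k[f_k(x_k)-f_k(\tilde x_k)]$.

For DMD-GC, take $M=L$. The normal term telescopes to at most $B(x^*;x_1)/\eta+\eta L^2T/2$. There are $|N_k|$ steps between $x_k$ and $\tilde x_k$, so (2) bounds the delayed term by $2\eta L^2(D_T-T)$.

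For DMD-RSC, take $M=|\mathcal F_t|L\le dL$. Relative strong convexity subtracts $\gamma|\mathcal F_t|B(x^*;x_t)$ in round $t$, so the divergences telescope to a non-positive quantity. The normal term is therefore at most $\frac12dL^2\sum_t\eta_t|\mathcal F_t|$. Each step lies between $x_k$ and $\tilde x_k$ for fewer than $d$ indices $k$, so the delayed term is at most $2dL^2\sum_t\eta_t|\mathcal F_t|$. Finally, $\sum_t\eta_t|\mathcal F_t|\le(1+\ln T)/\gamma$. ∎

*Remark.* Without delays, DMD and SDMD coincide. Theorem 1 thus also covers SDMD when $d=1$.

## 5 Simplified Delayed Mirror Descent

Let $d_t=2$ in every round. Both versions of SDMD in [17] then set $x_2=x_1$ and
$$x_{t+1}=\arg\min_{x\in\mathcal X}\big\{\eta_t\langle\nabla f_{t-1}(x_{t-1}),x\rangle+B(x;x_t)\big\},\qquad t\ge2.\tag{3}$$
SDMD-GC uses a constant rate, and SDMD-RSC uses $\eta_t=1/(\gamma t)$.

### 5.1 The Instance

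Fix $T\ge2$ and set
$$\varepsilon=\frac1{12T},\quad \zeta=T^{-T},\quad n=2+\lfloor48T^2\ln T\rfloor,\quad \delta=\frac{\varepsilon\zeta}{20n},\quad \tau=\frac{\delta\varepsilon\zeta}{4}.$$
Let $c_i=(1-\varepsilon/4)^i$ for $0\le i<n$. Then $c_0=1$ and $c_{n-1}<\zeta$.

A point is $x=(y_0,\dots,y_{n-1},z)$, and its *mass* is $s=\sum_i y_i$. The domain is the polytope
$$\mathcal X=\big\{(y,z):\ 0\le z\le1,\ \ s\le1,\ \ y_i\ge0\ \text{ and }\ y_i\ge\delta(c_i-z)\text{ for all }i\big\}.$$
The regularizer is
$$\psi(y,z)=\frac{s^2}2+\frac{z^2}2+\sum_i\frac2\tau(\tau-y_i)_+^2+\sum_i\int_0^{y_i}\frac{\varepsilon\ln(1+nv)}{\ln(1+n)}\,dv.\tag{4}$$
Its partial derivatives are $\partial_z\psi=z$ and $\partial_{y_i}\psi=s-a(y_i)$, where
$$a(v)=4\Big(1-\frac v\tau\Big)_+-\frac{\varepsilon\ln(1+nv)}{\ln(1+n)}.$$
We call $a(y_i)$ the *pressure* of coordinate $i$. On $[0,1]$,
$$a(0)=4,\qquad -\varepsilon\le a\le4,\qquad a(v)\le0\ \text{ for }v\ge\tau.\tag{5}$$
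The initial point has $y=(1,0,\dots,0)$ and $z=1$. Every loss is $f_t=\psi$.

To minimize $\psi$, the agent must remove almost all the mass. As $z$ decreases, however, the constraints lift one coordinate after another above $\tau$, which removes its pressure. A gradient computed one round earlier still reports that pressure. It draws mass into the coordinate just lifted and cancels the pull of $s^2/2$. A new coordinate does the same in the next round.

### 5.2 Linear Regret for General and Relative Strong Convexity

**Theorem 2.** *On this instance, the loss is $3$-Lipschitz and $1$-strongly convex relative to $\psi$, and $B(u;x)\le10$ for all $u,x\in\mathcal X$. Suppose that either*

*(a) $\frac14\ge\eta_2\ge\eta_3\ge\dots>0$, or*

*(b) $\eta_t=1/t$.*

*Then the iterates (3) satisfy*
$$\psi(x_t)-\min_{\mathcal X}\psi\ge\frac1{40}\qquad\text{for every }t\le T.$$
*In particular, $\operatorname{Reg}_T\ge T/40$.*

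*Proof.* Relative strong convexity is immediate from $f_t=\psi$. The other properties are part of the next lemma.

**Lemma 2.** *The function (4) is $3$-Lipschitz relative to itself, and $B\le10$ on $\mathcal X\times\mathcal X$. On $\mathcal X$ it satisfies $\|\nabla\psi\|_\infty\le4$ and is $\sigma$-strongly convex in $\|\cdot\|_1$, where $\sigma=\varepsilon/(4\ln(1+n))$.*

Write $y_{t,i}$, $z_t$, $s_t$ and $a_{t,i}$ for the coordinates, mass and pressures of $x_t$. For $2\le t<T$, put
$$b_t=s_t-\eta_ts_{t-1},\qquad \theta_{t,i}=b_t-a_{t,i}+\eta_ta_{t-1,i}.$$
In both cases (a) and (b), the rates are non-increasing and at most $1/2$. The optimality conditions of (3) take the following form.

**Lemma 3.** *For each $2\le t<T$ there is a number $p_t$ with $s_{t+1}=\min\{1,p_t\}$ such that:*

*(i) $p_t\ge\theta_{t,i}+a_{t+1,i}$ for all $i$, with equality if $y_{t+1,i}>\max\{0,\delta(c_i-z_{t+1})\}$;*

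*(ii) $z_{t+1}$ is the point of $[0,1]$ nearest to $z_t-\eta_tz_{t-1}+e_t$, for some $e_t\in[0,\varepsilon\zeta/2]$.*

Let $t^*$ be the last $t\in\{2,\dots,T-1\}$ with $\eta_t\ge\varepsilon$, and let $t^*=1$ if there is none. Up to that time, every step lifts a new coordinate.

**Lemma 4.** *We have $z_t\ge\zeta$ for all $t\le T$, and $z_1\ge z_2\ge\dots\ge z_{t^*+1}$. For each $3\le t\le t^*+1$, some index $j$ satisfies $c_j<z_{t-1}$ and $y_{t,j}\ge\tau$.*

*Step 1: waiting coordinates share one pressure.* Call $i$ *waiting* at time $t$ if $c_i<z_t$. Index $n-1$ is always waiting, and index $0$ never is. We claim that for $t\le t^*+1$, all waiting coordinates have the same pressure $A_t$. This holds for $t=1,2$, with $A_1=A_2=4$.

Let $2\le t\le t^*$, and let $i$ be waiting at time $t+1$. By Lemma 4 it was also waiting at times $t$ and $t-1$, so $\theta_{t,i}=b_t-A_t+\eta_tA_{t-1}$. If $y_{t+1,i}>0$, Lemma 3(i) gives $a_{t+1,i}=p_t-\theta_{t,i}$, which is at most $4$ by (5). If $y_{t+1,i}=0$, it gives $a_{t+1,i}=4\le p_t-\theta_{t,i}$. In both cases the pressure equals
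$$A_{t+1}=\min\{4,\ p_t-b_t+A_t-\eta_tA_{t-1}\},\tag{6}$$
which does not depend on $i$.

*Step 2: two lower bounds on $p_t$.* Suppose $s_t\ge1/4$. Since $n\tau<1/4$, some coordinate $k$ has $y_{t,k}\ge\tau$, and hence $a_{t,k}\le0$. Lemma 3(i) and (5) give
$$p_t\ge b_t-2\varepsilon.\tag{7}$$
For $3\le t\le t^*$, we can instead use the index $j$ from Lemma 4. It has $a_{t-1,j}=A_{t-1}$ and $a_{t,j}\le0$, so
$$p_t\ge b_t+\eta_tA_{t-1}-\varepsilon.\tag{8}$$
The extra term $\eta_tA_{t-1}$ is the effect of the stale gradient.

*Step 3: the pressure stays high.* If $t^*\ge2$, then (6) and (7) give $A_3\ge4-4\eta_2-2\varepsilon\ge2-2\varepsilon$. For $3\le t\le t^*$, (6) and (8) give $A_{t+1}\ge A_t-\varepsilon$. Thus $A_t\ge2-\varepsilon T>1$ for all $t\le t^*+1$.

*Step 4: the mass stays high.* We have $s_1=s_2=1$, and (7) gives $s_3\ge\frac12-2\varepsilon$. For $3\le t\le t^*$, (8) and Step 3 give
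$$p_t\ge s_t+\eta_t(A_{t-1}-s_{t-1})-\varepsilon\ge s_t-\varepsilon.$$
For $t>t^*$ we have $\eta_t<\varepsilon$, so (7) gives $p_t\ge s_t-3\varepsilon$ whenever $s_t\ge1/4$. By induction,
$$s_t\ge\tfrac12-3\varepsilon T=\tfrac14\qquad\text{for all }t\le T.$$

Every term of (4) is non-negative on $\mathcal X$, so $\psi(x_t)\ge1/32$. The point with $z=0$ and all $y_i=\delta$ is feasible. Its value is at most $(n\delta)^2/2+\varepsilon n\delta<1/160$. Since $\frac1{32}-\frac1{160}=\frac1{40}$, the theorem follows. ∎

**Corollary 1.** *Let $T\ge2$ and $L,\Gamma>0$. There is an instance with $d=2$ that satisfies Assumptions 1 and 2 with $R^2=10$, and has $G_\star/\sqrt\sigma\le\Gamma$ for the norm $\|\cdot\|_1$, on which SDMD-GC with any $\eta\le3/(4L)$ suffers*
$$\operatorname{Reg}_T=\Omega\Big(\min\big\{LT,\ \Gamma\sqrt{T/\ln T}\big\}\Big).$$

*Proof.* Take $f_t=w\psi$ with $w=\min\{L/3,\Gamma\sqrt\sigma/4\}$, where $\sigma=\Omega(1/(T\ln T))$ comes from Lemma 2. The iterates are those of Theorem 2 with rate $\eta w\le1/4$. The regret is therefore at least $wT/40$. ∎

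*Remark (comparison).* The example is consistent with (1). It shows that the factor $G_\star/\sqrt\sigma$ is a real cost for SDMD, whereas tuned DMD has regret $O(L\sqrt T)$ on the same instance. The instance does not depend on the rates, so choosing them adaptively within (a) does not help. Averaging does not help either, because every convex combination of the iterates has mass at least $1/4$.

*Remark (large rates).* Constant rates $\eta>1/4$ fail for a simpler reason. On $[-1,1]$ with $\psi=x^2/2$, let $f_t(x)=\pm x$ with the sign of $x_t$. Then $|x_t|+|x_{t+1}|\ge1/4$ for $t\ge2$, so the regret against $0$ is at least $(T-2)/8$.

*Remark (scales).* For general convexity, the exponentially small parameters can be avoided. Take $\zeta=1/T$, $n=48T^2$, $c_i=1-i\varepsilon/(4T)$ and the loss $\psi-z^2/2+z/T$. In Lemma 3(ii), $\eta_tz_{t-1}$ becomes $\eta_t/T$. Hence $z_t\ge1/2>c_{n-1}$, and each step up to $t^*$ lowers $z$ by at least $\varepsilon/(2T)$, which is twice the grid spacing. This gives Lemma 4, and the rest of the proof is unchanged.

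## 6 Delayed Dual Averaging

We now show that the feedback available to SDMD is sufficient. Each step of (3) starts from the last decision and discards the multipliers of the constraints. Dual averaging keeps the whole sum of the received gradients.

> **Algorithm 1: Delayed Dual Averaging (DDA).** Play $x_1$. In round $t\ge2$, let $\bar g_t$ be the sum of all gradients received so far, and play a minimizer over $\mathcal X$ of
>
> - $\langle\bar g_t,x\rangle+B(x;x_1)/\eta$, for general convexity (DDA-GC);
> - $\langle\bar g_t,x\rangle+\gamma\sum_{k<t}B(x;x_k)$, for relative strong convexity (DDA-RSC).

### 6.1 Sublinear Regret for General Convexity

**Theorem 3.** *Under Assumption 1, DDA-GC satisfies*
$$\operatorname{Reg}_T\le\frac{B(x^*;x_1)}\eta+\eta L^2\Big(D_T-\frac T2\Big).$$
*Under Assumption 2, the rate $\eta=R/(L\sqrt{D_T-T/2})$ gives*
$$\operatorname{Reg}_T\le LR\sqrt{4D_T-2T}.$$
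*Suppose the rounds are split into consecutive batches, and each batch's feedback arrives at its end. Then no algorithm guarantees a smaller expected regret under these assumptions, even with full information and known delays.*

*Proof.* All upper bounds in this section rest on one lemma.

**Lemma 5.** *Let Assumption 1 hold, and let $K$ be a set of rounds. Suppose that for each $k\in K$, the decision $x_k$ minimizes*
$$\sum_{j\in K,\ r_j<k}\langle g_j,x\rangle+h_k(x)$$
*over $\mathcal X$, where $h_k-\Lambda_k\psi$ is affine and $\Lambda_k>0$. Suppose also that on $\mathcal X$ the functions $h_k$ are non-negative, non-decreasing in $k$, and bounded above by a function $H$. Then for every $u\in\mathcal X$,*
$$\sum_{k\in K}\langle g_k,x_k-u\rangle\le H(u)+\sum_{k\in K}\frac{L^2}{2\Lambda_k}+\sum_{(j,k)\in\mathcal P\cap K^2}\frac{L^2}{\sqrt{\Lambda_j\Lambda_k}}.$$

Apply it with $K=\{1,\dots,T\}$, $h_k=H=B(\cdot\,;x_1)/\eta$ and $\Lambda_k=1/\eta$. Convexity and (2) give the upper bound.

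The lower bound is the familiar blocking argument [1, 16]. Let the batch sizes be $\beta_1,\dots,\beta_J$, so that $2D_T-T=\sum_i\beta_i^2$. Take the Euclidean ball of radius $\sqrt2R$ in $\mathbb R^J$, with $\psi=\frac12\|x\|_2^2$ and initial point $0$. Throughout batch $i$, use the loss $L\xi_ix^{(i)}$, where the $\xi_i$ are independent uniform signs. The agent's expected loss is $0$. The best fixed decision has loss $-\sqrt2RL(\sum_i\beta_i^2)^{1/2}=-LR\sqrt{4D_T-2T}$. ∎

When $D_T$ is unknown, one usually restarts as the accumulated count of missing gradients grows; see, for example, [3]. Here restarting raises a difficulty. A gradient from before a restart need not be controlled at any later decision, and without time stamps it cannot be recognized. We handle this by testing the width
$$\operatorname{osc}(g)=\max_{u,v\in\mathcal X}\langle g,u-v\rangle.$$

> **Algorithm 2: DDA with Restarts.** Let $M_t=\sum_{j\le t}(m_j+1)$. Epoch $e\ge0$ consists of the rounds with $4^{e-1}<M_t\le4^e$.
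>
> 1. At the start of epoch $e$, set $\eta=R/(2^eL)$, $\bar g=0$ and $i=0$.
> 2. In each round, play a minimizer of $\langle\bar g,x\rangle+B(x;x_1)/\eta$ over $\mathcal X$.
> 3. Accept an arriving gradient $g$ if $\operatorname{osc}(g)\le6L(R+3\eta Li)$. If it is accepted, add $g$ to $\bar g$ and increase $i$ by one. Otherwise discard it.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 2 satisfies $\operatorname{Reg}_T\le188LR\sqrt{D_T}$, without knowing $T$ or $D_T$.*

*Proof.* Fix a non-empty epoch $e$. Let $K$ be its set of rounds and $t_0$ its first round, and put $\Delta=4^e$.

**Lemma 6.** *Every gradient that is both generated and received within the epoch is accepted.*

Call an accepted gradient *old* if it was generated before $t_0$. There are at most $m=m_{t_0}$ of these. A round $k$ that is missing at $t_0$ contributes $t_0-k$ to $\sum_{t\le t_0}m_t$. These contributions are distinct positive integers, so $m^2/2\le\Delta$.

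When an old gradient $g_k$ is tested, the counter $i$ is at most $r_k-t_0+1$ plus the number of old gradients already accepted. The numbers $r_k-t_0+1$ sum to at most $\sum_{t\in K}m_t\le\Delta$. The counter values at these tests therefore sum to at most $\Delta+m^2/2\le2\Delta$. Hence
$$\sum_{g\text{ old}}\operatorname{osc}(g)\le6L\big(R\sqrt{2\Delta}+6\eta L\Delta\big)\le45LR\sqrt\Delta.$$

We absorb the old gradients into the regularizer:
$$h_t(x)=\frac{B(x;x_1)}\eta+\sum_{g\text{ old, accepted before round }t}\Big(\langle g,x\rangle-\min_{v\in\mathcal X}\langle g,v\rangle\Big).$$
By Lemma 6, the hypotheses of Lemma 5 hold with $\Lambda_t=1/\eta$ and the constant $H=46LR\sqrt\Delta$. Also $|K|+|\mathcal P\cap K^2|\le\Delta$. The regret of the epoch against $x^*$ is thus at most $47LR\,2^e$.

The last epoch $E$ has $4^{E-1}<M_T=D_T$. Summing over epochs and using $\sum_{e\le E}2^e\le4\sqrt{D_T}$ completes the proof. ∎

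### 6.2 Logarithmic Regret for Relative Strong Convexity

**Theorem 5.** *Let Assumption 1 hold, and let the losses be $\gamma$-strongly convex relative to $\psi$. Then DDA-RSC satisfies*
$$\operatorname{Reg}_T\le\frac{L^2}\gamma\Big(\frac{1+\ln T}2+3\sum_{t=1}^T\frac{m_t}t\Big).$$

*Proof.* Put $\ell_k(u)=\langle g_k,u-x_k\rangle$. Together, the two relative conditions bound these functions from below.

**Lemma 7.** *Under the hypotheses of the theorem, $\ell_k\ge-3L^2/\gamma$ on $\mathcal X$.*

Let $S=\{k:r_k\ge4k\}$ be the set of very late rounds, and let $K$ be its complement. Define
$$h_t=\gamma\sum_{k\le t}B(\cdot\,;x_k)+\sum_{k\in S,\ r_k<t}\Big(\ell_k+\frac{3L^2}\gamma\Big).$$
Define $H$ in the same way, with the sums taken over all $k\le T$ and all $k\in S$.

Adding $\gamma B(\cdot\,;x_t)$ to the objective of round $t$ leaves $x_t$ a minimizer. By Lemma 7, we can therefore apply Lemma 5 with $\Lambda_t=\gamma t$. With Definition 2, it gives
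$$\begin{aligned}\operatorname{Reg}_T&\le-\sum_{k=1}^T\big[\ell_k(x^*)+\gamma B(x^*;x_k)\big]\\&\le\frac{L^2}\gamma\Big(\frac{1+\ln T}2+3|S|+\sum_{j\in K}\sum_{k=j+1}^{r_j}\frac1{\sqrt{jk}}\Big).\end{aligned}$$

For $j\in K$ and $k\le r_j<4j$, we have $1/\sqrt{jk}\le2/k$. For $j\in S$, we have $\sum_{k=j+1}^{r_j}1/k\ge\sum_{k=j+1}^{4j}1/k\ge1$. The last two terms in the bracket are thus at most
$$3\sum_{(j,k)\in\mathcal P}\frac1k=3\sum_{t=1}^T\frac{m_t}t.\qquad∎$$

**Corollary 2.** *Under the same hypotheses,*
$$\operatorname{Reg}_T\le\frac{L^2}\gamma\Big(\frac{1+\ln T}2+3\min\big\{m_{\max}\ln T,\ 2\sqrt{D_T-T}\big\}\Big).$$

*Proof.* We bound the sum as in [11]. Since $m_1=0$, it is at most $m_{\max}\ln T$. Since $\sum_{j\le t}m_j\le t^2$, it is also at most
$$\sum_{t:\,m_t>0}\frac{m_t}{(\sum_{j\le t}m_j)^{1/2}}\le2\sqrt{D_T-T}.\qquad∎$$

*Remark.* Corollary 2 extends the Euclidean bound of [11] to every regularizer. Compared with (1), it replaces $G_\star^2/\sigma$ by $L^2$ and $d$ by $m_{\max}+1$. On the instance of Theorem 2, DDA-RSC has regret $O(\ln T)$, while SDMD-RSC has regret at least $T/40$ with the same type of feedback.

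## 7 Conclusion

The norm assumptions of Wu, Huang and Liu can be removed for DMD but are essential for SDMD, where one round of staleness turns logarithmic regret into linear regret. Stale gradient values still suffice for the optimal rates when they are used in dual averaging.

Two questions remain. Our example has dimension $O(T^2\ln T)$, and we do not know the worst-case regret of SDMD in a fixed dimension. Our upper bounds also assume exact minimization, and a suitable norm-free notion of approximate solution has yet to be identified.

## References

[1] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[2] A. Agarwal, J. Duchi. Distributed delayed stochastic optimization. NIPS, 2011.

[3] I. Bistritz, Z. Zhou, X. Chen, N. Bambos, J. Blanchet. No weighted-regret learning in adversarial bandits with delays. JMLR, 2022.

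[4] H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. ICML, 2020.

[5] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. JMLR, 2022.

[6] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[7] P. Joulani, A. György, C. Szepesvári. Delay-tolerant online convex optimization: unified analysis and adaptive-gradient algorithms. AAAI, 2016.

[8] H. Lu. "Relative continuity" for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. INFORMS Journal on Optimization, 2019.

[9] Y. Nesterov. Primal-dual subgradient methods for convex problems. Mathematical Programming, 2009.

[10] F. Orabona, D. Pál. Scale-free online learning. Theoretical Computer Science, 2018.

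[11] H. Qiu, E. Esposito, M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. ICML, 2025. arXiv:2506.07595.

[12] K. Quanrud, D. Khashabi. Online learning with adversarial delays. NIPS, 2015.

[13] A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[14] M. Teboulle. A simplified view of first order methods for optimization. Mathematical Programming, 2018.

[15] Y. Wan, W.-W. Tu, L. Zhang. Online strongly convex optimization with unknown delays. Machine Learning, 2022.

[16] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[17] P. Wu, H. Huang, Z. Liu. Online sequential decision-making with unknown delays. WWW, 2024. arXiv:2402.07703.

[18] Y. Zhou, V. Portella, M. Schmidt, N. Harvey. Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. NeurIPS, 2020. arXiv:2010.12033.

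## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

First-order optimality and the three-point identity give
$$\eta\langle g,x^+-u\rangle\le B(u;x)-B(u;x^+)-B(x^+;x).$$
Taking $u=x$ yields $B(x^+;x)\le\eta\langle g,x-x^+\rangle\le\eta M\sqrt{2B(x^+;x)}$, which is the first claim. For the second, add
$$\eta\langle g,x-x^+\rangle\le\eta M\sqrt{2B(x^+;x)}\le B(x^+;x)+\eta^2M^2/2$$
to the first display and divide by $\eta$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Proof of Lemma 2

Let $x=(y,z)$ and $u=(y',z')$ lie in $\mathcal X$, with masses $s$ and $s'$. Let $E(y)$ be the last sum in (4), and let $B_E$ be its divergence. Let $B_i$ be the divergence of $\frac2\tau(\tau-y_i)_+^2$, and put $\pi_i=4(1-y_i/\tau)_+$. Then
$$2B(u;x)=(s-s')^2+(z-z')^2+2B_E+\sum_i2B_i,$$
$$\langle\nabla\psi(x),x-u\rangle=s(s-s')+z(z-z')+\langle\nabla E(y),y-y'\rangle+\sum_i\pi_i(y_i'-y_i).$$

*The term $E$.* Its Hessian is diagonal, with entries $\varepsilon/\big((y_i+1/n)\ln(1+n)\big)$. Since $\sum_i(y_i+1/n)\le2$, the Cauchy–Schwarz inequality shows that $E$ is $2\sigma$-strongly convex in $\|\cdot\|_1$. Also $\|\nabla E\|_\infty\le\varepsilon$. Hence
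$$\langle\nabla E(y),y-y'\rangle\le\varepsilon\|y-y'\|_1\le\sqrt{2\varepsilon\ln(1+n)}\,\sqrt{2B_E}\le\sqrt{2B_E},$$
where the last step uses $\ln(1+n)\le6T$.

*The terms $B_i$.* Put $w=y_i'-y_i$. We claim that
$$\pi_iw\le2\sqrt{\tau+y_i'}\,\sqrt{2B_i}.$$
This is clear unless $y_i<\tau$ and $w>0$, which leaves two cases.

- If $y_i'\le\tau$, then $B_i=2w^2/\tau$. Thus $(\pi_iw)^2\le16w^2=4\tau\cdot2B_i$.
- If $y_i'>\tau$, then $B_i=\pi_iw-\pi_i(\tau-y_i)/2\ge\pi_iw/2$. Since $\pi_iw\le4y_i'$, we get $(\pi_iw)^2\le4y_i'\cdot2B_i$.

Combining these estimates by Cauchy–Schwarz gives
$$\langle\nabla\psi(x),x-u\rangle\le\sqrt{3+4(n\tau+1)}\,\sqrt{2B(u;x)}\le3\sqrt{2B(u;x)}.$$

*The remaining claims.* By (5),
$$B(u;x)\le1+\sum_i|a(y_i)-a(y_i')|\,|y_i-y_i'|\le1+2(4+\varepsilon)\le10.$$
Also $|s-a(y_i)|\le4$ and $|z|\le1$, which bounds the gradient. Finally,
$$2B(u;x)\ge2\sigma\|y-y'\|_1^2+(z-z')^2\ge\sigma\|x-u\|_1^2.\qquad∎$$

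### B.2 Proof of Lemma 3

The point $x_{t+1}$ minimizes
$$\psi(x)-\langle\nabla\psi(x_t)-\eta_t\nabla\psi(x_{t-1}),x\rangle$$
over a polytope, so the Karush–Kuhn–Tucker conditions hold. Let $\lambda,\mu_i,\nu_i\ge0$ be the multipliers of $s\le1$, $y_i\ge0$ and $y_i\ge\delta(c_i-z)$, respectively.

Set $p_t=s_{t+1}+\lambda$. Complementary slackness gives $s_{t+1}=\min\{1,p_t\}$. Stationarity in $y_i$ reads
$$p_t-a_{t+1,i}-\theta_{t,i}=\mu_i+\nu_i,$$
which proves (i). Stationarity in $z$ gives (ii) with $e_t=\delta\sum_i\nu_i\ge0$.

It remains to bound $e_t$. By (5) and $\eta_t\le1/2$, we have $-5\le\theta_{t,i}\le4$. If $s_{t+1}<1$, then $p_t<1$. Otherwise some coordinate has $y_{t+1,k}\ge1/n>\delta>\tau$, and (i) gives $p_t=\theta_{t,k}+a_{t+1,k}\le4$. In both cases $\nu_i\le4+\varepsilon+5\le10$. Therefore $e_t\le10n\delta=\varepsilon\zeta/2$. ∎

### B.3 Proof of Lemma 4

We have $z_1=z_2=1$, and Lemma 3(ii) gives $z_{t+1}\ge z_t-\eta_tz_{t-1}$.

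- In case (a), $z_{t-1}\le2z_t$ implies $z_{t+1}\ge z_t/2$.
- In case (b), $z_{t-1}\le(t-1)z_t$ implies $z_{t+1}\ge z_t/t$.

Each premise holds at $t=2$, and each conclusion is the premise for $t+1$. Thus $z_t\ge T^{-T}=\zeta$ for all $t\le T$.

Now let $2\le t\le t^*$, and assume inductively that $z_{t-1}\ge z_t$. Since $\eta_t\ge\varepsilon$, Lemma 3(ii) gives
$$z_{t+1}\le(1-\varepsilon)z_t+\varepsilon\zeta/2\le(1-\varepsilon/2)z_t.$$
This proves monotonicity.

For $3\le t\le t^*+1$, let $j$ be the smallest index with $c_j<z_{t-1}$. It exists because $c_{n-1}<\zeta$, and $j\ge1$ because $c_0=1$. Then $c_j\ge(1-\varepsilon/4)z_{t-1}$, so
$$c_j-z_t\ge\varepsilon z_{t-1}/4\ge\varepsilon\zeta/4.$$
Feasibility of $x_t$ gives $y_{t,j}\ge\delta\varepsilon\zeta/4=\tau$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Proof of Lemma 5

For $k\in K$, define
$$\ell_k(u)=\langle g_k,u-x_k\rangle,\qquad v_k=\frac L{\sqrt{2\Lambda_k}},\qquad q_k=v_k^2+2v_k\sum_{j\in N_k\cap K}v_j.$$
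List the decisions and arrivals of the rounds in $K$ in chronological order. After each such event, define the potential
$$\Phi(u)=h(u)+\sum_{j\in K\text{ already arrived}}\big(\ell_j(u)+q_j\big),$$
where $h$ is the function $h_k$ of the latest decision. Initially $\Phi=0$.

We prove the following statements by induction over events, for all $u\in\mathcal X$ simultaneously:

1. $\Phi(u)\ge0$.
2. A decision does not decrease $\Phi(u)$.
3. The arrival of $k$ decreases $\sqrt{\Phi(u)}$ by at most $v_k$.

At a decision, $h$ can only increase, so statements 1 and 2 hold.

Consider the arrival of $k$. Let $\Phi^k$ be the potential just after decision $k$. This function is $\Lambda_k\psi$ plus an affine function, and $x_k$ minimizes it over $\mathcal X$. First-order optimality and statement 1 give
$$\Phi^k(u)\ge\Phi^k(x_k)+\Lambda_kB(u;x_k)\ge\Lambda_kB(u;x_k).$$
By Assumption 1,
$$-\ell_k(u)\le L\sqrt{2B(u;x_k)}\le2v_k\sqrt{\Phi^k(u)}.$$

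Let $\Phi^-$ and $\Phi^+$ be the potentials just before and just after the arrival. Applying statements 2 and 3 to the events since decision $k$ gives
$$\sqrt{\Phi^k(u)}\le\sqrt{\Phi^-(u)}+\sum_{j\in N_k\cap K}v_j.$$
Consequently,
$$\Phi^+(u)=\Phi^-(u)+\ell_k(u)+q_k\ge\Phi^-(u)-2v_k\sqrt{\Phi^-(u)}+v_k^2=\big(\sqrt{\Phi^-(u)}-v_k\big)^2.$$
This proves statements 1 and 3 and closes the induction.

After the last arrival, $\Phi(u)\ge0$ gives
$$-\sum_{k\in K}\ell_k(u)\le H(u)+\sum_{k\in K}q_k.$$
Here $v_k^2=L^2/(2\Lambda_k)$. Each overlapping pair contributes $2v_jv_k=L^2/\sqrt{\Lambda_j\Lambda_k}$ at most once, and no other pair contributes. ∎

## Appendix D: Proof of Theorem 4

### D.1 Proof of Lemma 6

We first show that Definition 1 also bounds a gradient in the opposite direction. Let $w=(x+u)/2$, so that $w-x=u-w$. The three-point identity gives
$$B(x;w)\le\langle\nabla\psi(w)-\nabla\psi(x),w-x\rangle=B(u;x)-B(u;w)-B(w;x)\le B(u;x).$$
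For any loss $f$, monotonicity of $\nabla f$ then yields
$$\langle\nabla f(x),u-x\rangle\le2\langle\nabla f(w),w-x\rangle\le2L\sqrt{2B(x;w)}\le2L\sqrt{2B(u;x)}.$$
Together with Definition 1, this gives
$$\operatorname{osc}(\nabla f(x))\le3L\sqrt{2\max_{u\in\mathcal X}B(u;x)}.\tag{9}$$

Put $\rho_i=R+3\eta Li$. After $i$ acceptances in the epoch, $R^2+\eta\operatorname{osc}(\bar g)\le\rho_i^2$. Indeed, this holds for $i=0$, and an acceptance adds at most $6\eta L\rho_i\le\rho_{i+1}^2-\rho_i^2$ to the left side.

Suppose $x_k$ is chosen when the counter equals $i$. First-order optimality and Assumption 2 give
$$B(u;x_k)\le\eta\langle\bar g,u-x_k\rangle+B(u;x_1)-B(x_k;x_1)\le\rho_i^2.$$
By (9), $\operatorname{osc}(g_k)\le3\sqrt2L\rho_i\le6L\rho_i$. The counter never decreases within the epoch, so $g_k$ passes the test when it arrives. ∎

## Appendix E: Proof of Theorem 5

### E.1 Proof of Lemma 7

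Let $Q=B(u;x)+B(x;u)$. Apply Definition 2 in both directions, and then Definition 1 in both directions:
$$\gamma Q\le\langle\nabla f_k(x),x-u\rangle+\langle\nabla f_k(u),u-x\rangle\le L\sqrt{2B(u;x)}+L\sqrt{2B(x;u)}\le2L\sqrt Q.$$
Hence $B(u;x)\le Q\le4L^2/\gamma^2$. Taking $x=x_k$ gives
$$\ell_k(u)\ge-L\sqrt{2B(u;x_k)}\ge-2\sqrt2\,L^2/\gamma\ge-3L^2/\gamma.\qquad∎$$
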